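\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=cyan,citecolor=blue]{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\mo}{\mathfrak{o}}
\newcommand{\tB}{\widetilde B}
\newcommand{\tG}{\widetilde G_2}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Vertex Nomination, Influencer Attacks, and Safety in Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vertex nomination uses a set of vertices of interest in one graph to find their counterparts in a second, unlabeled graph. We let an adversary rewrite \emph{every} edge of the second graph that is not incident to a vertex of interest, and we ask how large a set it can hide. For $\rho$-correlated Erd\H{o}s--R\'enyi graphs on $n$ vertices with edge density $1/2$, we prove a sharp threshold at $\max\{2,1/C\}\log_2 n$ vertices, where $C$ is the mutual information, in bits, between corresponding edges. Above the threshold, one scheme nominates exactly the right set against every attack. Below it, the adversary can keep almost all of the set out of a nomination list of polynomial length. For $\rho\ge0.78$ the threshold is $2\log_2n$, the point at which the neighborhoods of the vertices stop fitting together into crosswords, and below it every list of length $o(n)$ fails. We also find the sharp threshold for an adversary that sees both graphs; it is governed by the cutoff rate of the edge noise. At every other constant density we determine the order of the threshold, and its constant when the correlation is high.
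\end{abstract}

\section{Introduction and Background}

In vertex nomination (VN) we are handed a graph $G_1$, a set $V^*$ of its vertices, and a related graph $G_2$ whose labels have been removed. The task is to order the vertices of $G_2$ so that the counterparts of $V^*$ come first. Agterberg, Park, Larson, White, Priebe and Lyzinski \cite{APL} extended the theory of this problem to several vertices of interest (v.o.i.), and they introduced an adversary that inspects $G_2$ and rewires the subgraph induced by a set of contaminated vertices. They single out \emph{influencer attacks}, in which the v.o.i.\ are not themselves contaminated.

Taken together, these two ideas raise a question. Suppose that the adversary has no budget at all, and contaminates every vertex other than the v.o.i. It can then hide a single v.o.i.\ among many exact copies. \emph{How many vertices of interest can it hide at once?} One might expect that it can always build about $n/|V^*|$ convincing copies of $V^*$. We show that it loses the ability to build even one as soon as $|V^*|$ exceeds a constant multiple of $\log n$. In dense correlated Erd\H{o}s--R\'enyi graphs, we
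\begin{enumerate}
\item give a VN scheme that recovers $V^*$ exactly although all but $O(\log n)$ vertices are contaminated;
\item give two attacks showing that its constant is optimal, for every correlation at density $1/2$ and for high correlation at every density (Theorem \ref{thm:main});
\item determine, at density $1/2$, exactly how much the adversary gains by also seeing $G_1$ (Theorem \ref{thm:informed}).
\end{enumerate}
These are statistical results. Our schemes take time $n^{O(|V^*|)}$, which is quasi-polynomial at the threshold. We begin with an example, and then review related work in Section \ref{sec:BG}.

\subsection{Motivating example}\label{sec:motive}

Let $G_1=G_2$ be a uniformly random graph, and write $u=|V^*|$. Each vertex outside $V^*$ spells a binary \emph{word} of length $u$, namely its adjacencies to $V^*$. From $G_1$ we know the \emph{dictionary} of these $n-u$ words, so we can search $G_2$ for a $u$-tuple with the right dictionary.

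To build a decoy $U$, the adversary joins the other vertices to $U$ just as they are joined to $V^*$. But it cannot touch the $u\times u$ block of edges between $V^*$ and $U$. The columns of this block are words seen by $V^*$, so they are in the dictionary. Its rows are words seen by $U$, so they must be in the dictionary too if the decoy is to pass. The adversary therefore has to solve a crossword. For instance, the square
\[
\begin{pmatrix}1&1&0\\0&0&0\\0&1&1\end{pmatrix}
\]
requires the words $110$, $000$, $011$ across and $100$, $101$, $001$ down. The expected number of solutions is about $n^{2u}2^{-u^2}$, which suggests a transition at $u=2\log_2n$. This agrees with Shannon's remark that large crosswords exist only in languages whose redundancy is at most one half \cite{Shannon}.

When $G_1$ is only a noisy copy of $G_2$, we no longer know the dictionary, and the adversary can hope to pass off near-solutions. We will see that noise nevertheless does not move the threshold until the correlation drops to about $0.78$.

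\subsection{Background}\label{sec:BG}

The statistical framework for VN is due to \cite{LLP}, and the term influencer attack to \cite{ZAG}. The contamination models studied in \cite{APL} and its sequel \cite{PTL} are specific random perturbations, which are countered by trimming. Here we ask for a guarantee against all attacks.

The closest worst-case results concern graph matching. Li \cite{Li} recovers the whole correspondence between two correlated Gaussian matrices, in polynomial time, when principal minors on $o(n/\log^{20}n)$ vertices are rewritten. Our adversary also rewrites a principal minor, but on $n-\Theta(\log n)$ vertices. Ameen and Hajek \cite{AH} allow all edges incident to a small constant fraction of the vertices to be rewritten, and they match a positive fraction of the vertices. Without an adversary, sets of logarithmic size are known to be identifiable from their induced subgraphs. Backstrom, Dwork and Kleinberg \cite{BDK} use this for de-anonymization, and Huang, Song and Yang \cite{HSY} find the threshold for a hidden correlated subgraph up to constant factors. In our setting the induced subgraph on $V^*$ is not enough, since it can be copied freely. The same difficulty arises in the semi-random planted clique model of Feige and Kilian \cite{FK}, where one must settle for a list of candidates \cite{Steinhardt,BKS}. As in \cite{BKS}, we exploit the untouched edges between the true set and a rival. We know of no earlier result that identifies a set uniquely when the whole of its complement is contaminated.

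We borrow several tools: pairwise tournaments from density estimation \cite{DL}, the sunflower argument of Erd\H{o}s and Rado \cite{ER}, path and cycle decompositions from graph matching \cite{WXY,HSY}, alternating paths from the planted matching problem \cite{DWXY}, and covering lemmas from information theory \cite{Wyner,LYV}. We prove the versions that we need.

\medskip
\noindent{\bf Notation:} See Table \ref{tab:notation}. Logarithms are natural unless a base is shown, and ``w.h.p.'' means with probability $1-o(1)$ as $n\to\infty$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Notation & Description\\ \hline
$V=[n]$, $V^*=[u]$ & The vertices and the vertices of interest\\
$A$, $B$, $\tB$ & Adjacency matrices of $G_1$, $G_2$ and the contaminated graph $\tG$\\
$a_y$, $b_y$ & The words $(A_{iy})_{i\in V^*}$ and $(B_{iy})_{i\in V^*}$ of a vertex $y\notin V^*$\\
$B[U,U']$ & The submatrix of $B$ indexed by the tuples $U$ and $U'$\\
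$\mu$ & The Bernoulli$(p)$ distribution\\
$h$, $\KL$ & Binary entropy and Kullback--Leibler divergence\\ \hline
\end{tabular}
\caption{Notation used throughout.}\label{tab:notation}
\end{table}

\section{Vertex Nomination under Influencer Attacks}

We work in the one-block case of the correlated blockmodel of \cite{APL}. The parameters $p\in(0,1)$ and $\rho\in(0,1]$ are fixed and known, while $u\ge1$ may depend on $n$.

\begin{definition}[Correlated Pair]
Let $T(b\mid a)=\rho\,\mathbf 1\{a=b\}+(1-\rho)\mu(b)$ for $a,b\in\{0,1\}$. The pairs $(A_e,B_e)$, $e\in\binom V2$, are independent with law $\mu(a)T(b\mid a)$. This law is symmetric in $a$ and $b$, with marginals $\mu$ and correlation $\rho$.
\end{definition}

\begin{definition}[Influencer Attack]
An \emph{influencer attack} is a function of $G_2$ and independent randomness that returns a graph $\tG$ on $V$ with $\tB_{iy}=B_{iy}$ for all $i\in V^*$ and $y\in V$. An \emph{informed attack} obeys the same constraint but may also depend on $G_1$.
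\end{definition}

\noindent An influencer attack is thus an adversary in the sense of \cite{APL} whose contaminated set is $V\setminus V^*$.

\begin{definition}[Level-$k$ Error]
Let $\mo$ be a uniformly random relabeling of $V$, independent of everything else. A \emph{VN scheme} is a possibly randomized function of $(G_1,V^*,\mo(\tG))$ that orders the vertices of $\mo(\tG)$. Its \emph{level-$k$ error} $L_k$ is the expected fraction of $\mo(V^*)$ that is not among the first $k$ vertices. A scheme is \emph{exact} against a class of attacks if its first $u$ vertices are $\mo(V^*)$ w.h.p., uniformly over the class.
\end{definition}

\noindent Here $L_k$ is the recall error of \cite{APL}, averaged over obfuscations. In our lower bounds the scheme is allowed to know which attack is being used.

\subsection{The Threshold}

Define
\begin{gather*}
H=-\log\big(p^2+(1-p)^2\big),\qquad
I(q)=q\,\KL\big(T(\cdot\mid1)\,\|\,\mu\big)+(1-q)\,\KL\big(T(\cdot\mid0)\,\|\,\mu\big),\\
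I=I(p),\qquad J=\min_{q\in[0,1]}\max\{I(q),\KL(q\,\|\,p)\}.
\end{gather*}
Thus $H$ is the collision entropy of an edge, $I$ is the mutual information between corresponding edges, and $0<J\le I$.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$.
\begin{itemize}
\item[i.] If $u\ge(1+\eps)\max\{2/H,1/J\}\log n$, then some VN scheme is exact against all influencer attacks.
\item[ii.] If $u\le(1-\eps)\max\{2/H,1/I\}\log n$, then there are $\gamma>0$ and an influencer attack under which every VN scheme has $L_k\to1$ for $k\le n^\gamma$.
\item[iii.] If $p=1/2$ and $u\le(1-\eps)\,2\log_2n$, then there is an influencer attack under which every VN scheme has $L_k\to1$ for all $k=o(n)$.
\end{itemize}
\end{theorem}

\noindent Part i is proved in Appendix \ref{app:main}, and parts ii and iii in Appendix \ref{app:lower}.

\begin{remark}[Sharpness]\label{rem:sharp}
If $p=1/2$ then $I(q)$ is constant, so $J=I$ and the two bounds meet for every $\rho$. In that case $I\ge H/2$ for $\rho\ge0.78$, and parts i and iii give an all-or-nothing transition at $2\log_2n$. For general $p$ we have $J\ge\min\{I(0),I(1)\}$, which tends to $-\log\max\{p,1-p\}>H/2$ as $\rho\to1$. So the bounds meet, at $2\log n/H$, for all $\rho$ close enough to $1$.
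\end{remark}

\begin{remark}[Consistency classes]
In \cite{APL}, the purpose of an adversary is to move a model out of the consistency class of a rule. Above our threshold, a single rule has vanishing level-$u$ error on every model that an influencer attack can produce. Below it, the attack drives the Bayes error itself to $1$.
\end{remark}

\subsection{Extension to Informed Attacks}

An adversary that sees $G_1$ can pick decoys for which the noise happens to favor it. The relevant quantity is then the cutoff rate \cite{Gallager} of $T$ with input $\mu$,
\[
R_0=-\log\sum_{b}\Big(\sum_a\mu(a)\sqrt{T(b\mid a)}\Big)^2>0 .
\]
It equals $H$ when $\rho=1$, and $\log\big(2/(1+\sqrt{1-\rho^2})\big)$ when $p=1/2$.

\begin{theorem}\label{thm:informed}
Fix $\eps\in(0,1)$.
\begin{itemize}
\item[i.] If $u\ge(1+\eps)\,2\log n/R_0$, then some VN scheme is exact against all informed attacks.
\item[ii.] If $p=1/2$ and $u\le(1-\eps)\,2\log n/R_0$, then there are $\gamma>0$ and an informed attack under which every VN scheme has $L_k\to1$ for $k\le n^\gamma$.
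\end{itemize}
\end{theorem}

\noindent The proofs are in Appendices \ref{app:informed} and \ref{app:lower}. Table \ref{tab:values} compares the two thresholds at $p=1/2$. As $\rho\to0$ they are asymptotic to $2\rho^{-2}\log n$ and $8\rho^{-2}\log n$, so access to $G_1$ lets the adversary hide four times as many vertices.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
$\rho$&0.3&0.5&0.7&0.9&1\\ \hline
Influencer attacks&15.2&5.3&2.6&2&2\\
Informed attacks&59.5&20.0&9.0&4.2&2
\end{tabular}
\caption{The critical value of $|V^*|/\log_2n$ at $p=1/2$, rounded to one decimal.}\label{tab:values}
\end{table}

\section{Attacks and Defenses}

\subsection{Three Contamination Models}\label{sec:attacks}

All three attacks follow one template. Choose disjoint $u$-tuples $U_0=V^*,U_1,\dots,U_{m-1}$, and erase all edges that avoid $V^*$. Give each $U_i$ the induced subgraph of $V^*$, and join each remaining vertex $y$ to each $U_i$ according to the word $b_y$. It remains to fill in the blocks $\tB[U_i,U_j]$.

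\begin{enumerate}
\item \emph{The crossword attack.} A \emph{word square} is a pair $(U,U')$ of disjoint $u$-tuples outside $V^*$ with $B[V^*,U']=B[V^*,U]^\top$. Take a largest family of disjoint word squares $(U_d,U_{-d})$, $1\le d\le r$. With indices modulo $m=2r+1$, set $\tB[U_i,U_j]=B[V^*,U_{j-i}]$. This matrix is symmetric and leaves the rows of $V^*$ intact, and the rotation $U_i\mapsto U_{i+1}$ is an automorphism of $\tG$. The attack works below $2\log n/H$.
\item \emph{The noise attack.} Choose $U_1,\dots,U_{m-1}$ at random, and fill the blocks with $1\le i<j$ by independent Bernoulli$(p)$ entries. The decoys have the wrong dictionary, but below $\log n/I$ the noise conceals this.
\item \emph{The informed attack.} Choose blocks whose rows and columns are equally well explained by words of $G_1$, and set aside some further vertices to account for the words left over. The details are in Appendix \ref{app:inf-lower}.
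\end{enumerate}

\subsection{Nominating in Spite of the Adversary}\label{sec:defense}

A \emph{candidate} is an injection $\psi$ from $[u]$ to the vertices of $\tG$. We also write $\psi$ for its image. The \emph{words of $\psi$} are $w_\psi(z)=(\tB_{\psi(i)z})_{i\in[u]}$ for $z\notin\psi$, and distances between words are Hamming distances. Suppose that $\rho<1$, so that $\ell(a,b)=\log(T(b\mid a)/\mu(b))$ is bounded. Let $\eta>0$ be a small constant depending on $p$, $\rho$ and $\eps$.

\begin{definition}[Admissible Candidate]
A candidate $\psi$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] its words are at pairwise distance greater than $2\eta u$;
\item[(A2)] for all $S\subset P\subset[u]$,
\[
\sum_{i\in S,\ j\in[u]\setminus P}\ell\big(A_{ij},\tB_{\psi(i)\psi(j)}\big)\ \ge\ |S|(u-|P|)I-\eta|P|u .
\]
\end{itemize}
\end{definition}

\begin{definition}[Fit]
A word $a$ \emph{fits} a word $w$ with $qu$ ones if $I(q)\ge J$ and
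\[
\Big|\sum_{i:\,w(i)=\beta}\big(a(i)-T(1\mid\beta)\big)\Big|\le\frac{\rho\eta u}4\qquad\text{for }\beta=0,1 .
\]
\end{definition}

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE \textbf{Input}: $G_1$, $V^*$ and the obfuscated graph $\tG$;
\STATE {\bf 1.} For admissible $\phi$ and $\psi$, let $D(\phi,\psi)$ be the set of words of $\phi$ at distance greater than $\eta u$ from every word of $\psi$;
\STATE {\bf 2.} Accept an admissible $\phi$ if, for every admissible $\psi$ with $|D(\phi,\psi)|\ge u^{1/3}$, at least half of the words in $D(\phi,\psi)$ are fitted by words $a_y$ with distinct $y$;
\STATE {\bf 3.} \textbf{Output}: any ordering that starts with the vertices of an accepted candidate (or any ordering, if none is accepted).
\end{algorithmic}
\caption{Nomination by comparing dictionaries}\label{alg:main}
\end{algorithm}

The difficulty in analyzing Algorithm \ref{alg:main} is that the adversary may create $e^{\Theta(u^2)}$ admissible candidates. A union bound over them would lose the sharp constant. We show instead that, once there are no approximate word squares, at most $((2d+2)u^2)^u$ admissible candidates have $d$ or fewer wrong words. Each wrong word slips through with probability $e^{-\Omega(u)}$, and this is enough however small the implied constant is.

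\section{Discussion}

We asked how many vertices of interest an unrestricted influencer attack can hide. In dense correlated Erd\H{o}s--R\'enyi graphs the answer is $\Theta(\log n)$. At density $1/2$ the adversary has exactly two useful resources, crosswords in the dictionary and noise between the graphs, and combining them does not improve the constant.

Some questions remain. For $p\ne1/2$ and $J<H/2$, the constants in Theorem \ref{thm:main} need not agree, and we do not know the true one. We prove that Theorem \ref{thm:informed} is sharp only when $p=1/2$ or (by Theorem \ref{thm:main}) $\rho=1$. Outside the range of Theorem \ref{thm:main}iii we have not found the list length needed below the threshold. It would also be valuable to have a polynomial-time scheme, and to treat sparse graphs and blockmodels, where the adversary can choose the block from which it draws its decoys.

\appendix

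\section{Proof of Theorem \ref{thm:main}i}\label{app:main}

If $\rho=1$ then $R_0=H$, and the claim follows from Theorem \ref{thm:informed}i. So let $\rho<1$. For some constant $\Delta>0$ we have
\begin{equation}\label{eq:slack}
\log n\le u\big(\min\{H/2,J\}-\Delta\big).
\end{equation}
Constants in $O(\eta)$ depend only on $p$ and $\rho$, and we take $\eta$ small relative to $\Delta$. We suppress the obfuscation and write $\iota$ for the true candidate, $\iota(i)=i$.

\begin{lemma}\label{lem:near}
W.h.p., $\iota$ is admissible, and every admissible $\psi$ with $|\psi\setminus V^*|\le\sqrt u$ has image $V^*$.
\end{lemma}

\begin{proof}
Two independent bits agree with probability $e^{-H}$. So (A1) fails for $\iota$ with probability at most $n^2e^{uh(2\eta)-(1-2\eta)uH}=o(1)$. For $|P|=s\ge1$ there are at most $(2u)^s$ pairs $(S,P)$, and by Hoeffding's inequality each violates (A2) with probability $e^{-\Omega(su)}$. The sum over $s$ is $o(1)$.

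Now let $\psi$ be admissible with $|\psi\setminus V^*|\le\sqrt u$. Taking $S=P=\{i\}$ in (A2) gives
\begin{equation}\label{eq:row}
\sum_{j\ne i}\ell\big(A_{ij},\tB_{\psi(i)\psi(j)}\big)\ge u(I-O(\eta))\qquad\text{for each }i\in[u].
\end{equation}
If a sum of terms $\ell(A_e,B_f)$ involves no vertex pair twice, its exponential has mean $1$, so it exceeds $t$ with probability at most $e^{-t}$. Let $Z=\{i:\psi(i)\ne i\}$.

Suppose that $|Z|>\eta u$. Since $\psi$ is injective, there is $S\subset Z$ of size $\lfloor\eta u/3\rfloor$ with $\psi(S)\cap S=\emptyset$. Sum \eqref{eq:row} over $i\in S$, keeping only those $j\notin S$ with $\psi(j)\in V^*\setminus S$. This drops $O(\eta u)$ terms for each $i$, and the remaining entries of $\tB$ are untouched. The pairs $\{i,j\}$ meet $S$ and their images do not, so no pair occurs twice. For a given $\psi$ the resulting inequality has probability $e^{-\Omega(u^2)}$. There are only $(u+1)^un^{\sqrt u}=e^{o(u^2)}$ choices of $\psi$, so w.h.p.\ this case does not occur.

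Suppose that $|Z|\le\eta u$ and $\psi(i)=z\notin V^*$. Then \eqref{eq:row} gives $\sum_{j\ne i}\ell(A_{ij},B_{zj})\ge u(I-O(\eta))$. The probability that this holds for some $(i,z)$ is at most $un\,e^{-u(I-O(\eta))}=o(1)$.
\end{proof}

Call a word \emph{genuine} if it is within distance $\eta u$ of some $b_y$. Call two candidates \emph{aligned} if $\psi(i)=\psi'(j)$ implies $i=j$. The next lemma excludes approximate word squares, including partial ones between overlapping candidates.

\begin{lemma}\label{lem:conflict}
W.h.p.\ the following holds, whatever $\tB$ is. Let $\psi,\psi'$ be admissible with $s=|\psi\setminus\psi'|\ge1$, and suppose that they are aligned or that $s\ge\sqrt u$. Then more than $\eta s$ of the $2s$ words
\[
w_\psi(z)\quad(z\in\psi'\setminus\psi),\qquad w_{\psi'}(x)\quad(x\in\psi\setminus\psi')
\]
are not genuine.
\end{lemma}

\begin{proof}
Condition on $A[V^*,V^*]$, which is independent of the words $b_y$, and consider a violating pair. Assign to each of its genuine words a \emph{source} $y$ with $b_y$ within distance $\eta u$. By (A1), a source serves at most one word of $\psi$ and one of $\psi'$. So the number $r$ of sources satisfies $s/2\le r\le2s$.

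The \emph{pattern} of the violation records the set $\{(i,j):\psi(i)=\psi'(j)\}$, which words are genuine, their sources, and the positions at which they differ from their sources. The first item has at most $u^s$ values in the aligned case and at most $(u+1)^u$ in general, which under our hypothesis is $e^{o(su)}$. Hence the number of patterns with given $s$ and $r$ is at most
\begin{equation}\label{eq:patterns}
e^{o(su)}\,n^r(2s+1)^{2s}e^{2h(\eta)su}=n^re^{(2h(\eta)+o(1))su}.
\end{equation}

Fix a pattern, and designate one word for each source $y$. In that word, $u-s$ positions belong to vertices of $\psi\cap\psi'$. Call the bits of $b_y$ in these positions \emph{inner}, and its other $s$ bits \emph{outer}. The violation places two constraints on these $ru$ independent bits.

First, an inner position of $w_\psi(z)$ holds an entry of $\tB[\psi',\psi']$, and likewise with $\psi$ and $\psi'$ exchanged. Apply (A2) to each candidate, with $P$ indexing its unshared vertices and $S$ indexing those whose words are designated. Replacing the words by their sources, we get
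\begin{equation}\label{eq:inner}
\sum_{\text{inner bits }\beta}\ell(\alpha_\beta,\beta)\ \ge\ r(u-s)I-O(\eta su),
\end{equation}
where each $\alpha_\beta$ is an entry of $A[V^*,V^*]$ specified by the pattern.

Second, an outer position holds an entry $\tB_{xz}$ with $x\in\psi\setminus\psi'$ and $z\in\psi'\setminus\psi$. This entry appears in both $w_\psi(z)$ and $w_{\psi'}(x)$. So the outer bit is \emph{tied}, meaning that it must equal a specified bit of a different source, with three exceptions. The other word may not be genuine, which affects at most $\eta s^2$ bits. One of the two words may differ from its source at this entry, which affects at most $4\eta su$ bits. Finally the two words may share a source, which affects at most $r$ bits. Thus at least $rs-O(\eta su)$ outer bits are tied.

Tilt the law of the bits by the exponential of the left side of \eqref{eq:inner}. They stay independent, with law $T(\cdot\mid\alpha_\beta)$ for inner bits and $\mu$ for outer bits. Consider a connected class of ties, which has at least two bits, and let $j$ be the number of its outer bits. If it contains an inner bit, it is constant with probability at most $(\max\mu)^j$. Otherwise $j\ge2$, and it is constant with probability $\mu(0)^j+\mu(1)^j$. Both quantities are at most $e^{-jH/2}$. Undoing the tilt, the probability of both constraints is at most
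\[
\exp\big(-r(u-s)I-rsH/2+O(\eta su)\big)\le n^{-r}\exp\big(-\Delta su/2+O(\eta su)\big),
\]
by \eqref{eq:slack} and $J\le I$. Multiplying by \eqref{eq:patterns} gives at most $e^{-\Delta su/4}$. The sum over $s\ge1$ and $r\le2s$ is $o(1)$.
\end{proof}

The \emph{defect} of an admissible $\psi$ is the number $|D(\psi,\iota)|$ of its words that are not genuine.

\begin{lemma}\label{lem:count}
On the event of Lemma \ref{lem:conflict}, for every $d\ge0$, at most $((2d+2)u^2)^u$ admissible candidates have defect at most $d$.
\end{lemma}

\begin{proof}
An \emph{$m$-sunflower} is a set of $m$ candidates that agree outside a nonempty $P\subset[u]$ and whose images of $P$ are pairwise disjoint. We claim that any family of more than $(mu^2)^{|P|}$ candidates that agree outside $P$ contains an $m$-sunflower. This is vacuous for $P=\emptyset$. Otherwise, take a maximal subfamily with disjoint images of $P$. If it has fewer than $m$ members, then every candidate in the family sends some index of $P$ into a fixed set of fewer than $mu$ vertices. So more than $(mu^2)^{|P|-1}$ candidates agree on one further index, and the claim follows by induction.

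The members of a sunflower are aligned. If they are admissible, Lemma \ref{lem:conflict} supplies a non-genuine word for each pair of them, and by disjointness no $w_\psi(z)$ is counted twice. If all their defects are at most $d$, then $\binom m2\le md$, so $m\le2d+1$. Now apply the claim with $m=2d+2$ and $P=[u]$.
\end{proof}

\begin{lemma}\label{lem:fit}
There is $\gamma>0$ such that w.h.p.\ $B$ has the following properties.
\begin{itemize}
\item[i.] $\p(a_y\text{ does not fit }b_y\mid B)\le e^{-\gamma u}$ for every $y\notin V^*$.
\item[ii.] $\sum_y\p(a_y\text{ fits }w\mid B)\le e^{-\gamma u}$ for every word $w$ that is not genuine.
\end{itemize}
\end{lemma}

\begin{proof}
By the Chernoff bound, outside an event of probability $2ne^{-uJ}=o(1)$, the density $q$ of every $b_y$ satisfies $\KL(q\|p)<J$. By the definition of $J$ it then satisfies $I(q)\ge J$. Part i now follows from Hoeffding's inequality.

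For part ii, fix $w$. Let $f_y=\p(a_y\text{ fits }w\mid b_y)$ if $b_y$ is farther than $\eta u$ from $w$, and let $f_y=0$ otherwise. In the first case, one of the two sums in the definition of fit has conditional mean larger than $\rho\eta u/2$ in absolute value. Hence $f_y\le e^{-cu}$ for a constant $c$, which we may take in $(0,\Delta/2]$.

If $a$ fits $w$ then $\sum_i\ell(w(i),a(i))\ge u(J-O(\eta))$. Since $a_y\sim\mu^{\otimes u}$, this gives $\e f_y\le e^{-u(J-O(\eta))}$. So $F=e^{cu}\sum_yf_y$ is a sum of independent $[0,1]$-valued variables, and $\e F\le1$ by \eqref{eq:slack}. It follows that $\e e^F\le e^{e-1}$ and $\p(F>u)\le e^{2-u}$. A union bound over the $2^u$ words shows that w.h.p.\ $\sum_yf_y\le ue^{-cu}$ for all $w$.
\end{proof}

We can now finish the proof. Condition on $B$, on $A[V^*,V^*]$ and on the randomness of the attack, and assume the events of the lemmas above. This fixes the admissible candidates and the sets $D(\phi,\psi)$. Because the attack does not see $G_1$, the words $a_y$ are still independent with laws $T^{\otimes u}(\cdot\mid b_y)$.

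Let $\psi$ be admissible with defect $d\ge u^{1/3}$. By (A1), being within distance $\eta u$ is a partial matching between the words of $\psi$ and those of $\iota$. Hence $|D(\iota,\psi)|=|D(\psi,\iota)|=d$. By Lemma \ref{lem:fit}i, $\iota$ fails its test against $\psi$ with probability at most $2^de^{-\gamma ud/2}$. By Lemma \ref{lem:fit}ii, given non-genuine words $w_1,\dots,w_j$ are fitted using distinct vertices with probability at most
\[
\prod_{i\le j}\sum_y\p(a_y\text{ fits }w_i\mid B)\le e^{-\gamma uj}.
\]
So $\psi$ passes its test against $\iota$ with probability at most $2^de^{-\gamma ud/2}$. By Lemma \ref{lem:count}, the probability that either event occurs for some $\psi$ is at most
\[
\sum_{d\ge u^{1/3}}\big((2d+2)u^2\big)^u\,2^{d+1}e^{-\gamma ud/2}=o(1).
\]
Thus w.h.p.\ $\iota$ is accepted, and every accepted $\psi$ has defect less than $u^{1/3}<\eta\sqrt u$. Lemma \ref{lem:conflict} with $\psi'=\iota$ then gives $|\psi\setminus V^*|<\sqrt u$, and Lemma \ref{lem:near} shows that $\psi$ has image $V^*$. None of the bounds depends on the attack. \qed

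\section{Proof of Theorem \ref{thm:informed}i}\label{app:informed}

For candidates $\phi$ and $\psi$, let $E(\phi,\psi)$ be the set of vertex pairs with one end in $\phi$ and the other in $\psi$. Put
\[
\Lambda(\phi,\psi)=\max_\sigma\prod_{e\in E(\phi,\psi)}T(\tB_e\mid A_{\sigma(e)}),
\]
where $\sigma$ ranges over injections from $\phi\cup\psi$ to $V(G_1)$ with $\sigma(\phi(i))=i$ for all $i$. The scheme lists first a candidate $\phi$ with $\Lambda(\phi,\psi)>\Lambda(\psi,\phi)$ for all $\psi\ne\phi$. At most one such $\phi$ exists.

The pairs in $E=E(\iota,\psi)$ are untouched. So if $\iota$ is not selected, there are $\psi\ne\iota$ and an injection $\sigma$ on $V^*\cup\psi$, with $\sigma(\psi(i))=i$, such that
\begin{equation}\label{eq:beat}
\prod_{e\in E}T(B_e\mid A_{\sigma(e)})\ge\prod_{e\in E}T(B_e\mid A_e).
\end{equation}
This event does not involve the attack. Fix $(\psi,\sigma)$, and let $K(a,a')=\sum_b\sqrt{T(b\mid a)T(b\mid a')}$. Markov's inequality, applied to the square root of the ratio of the two sides, bounds the probability of \eqref{eq:beat} by $\e\prod_{e\in E}K(A_e,A_{\sigma(e)})$.

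As an operator on $L^2(\mu)$, $K$ is positive semidefinite, and $\langle1,K1\rangle=\kappa:=e^{-R_0}$. Since $0\le K(a,a')\le1$, its Hilbert--Schmidt norm is at most $\sqrt\kappa$. The arrows $e\to\sigma(e)$ split $E\cup\sigma(E)$ into fixed points, paths and cycles, which contribute independently. A fixed point contributes $1$. A cycle through $j\ge2$ pairs contributes $\operatorname{tr}K^j\le\kappa^{j/2}$. A path through $j\ge2$ pairs contributes $\langle1,K^{j-1}1\rangle\le\|K\|^{j-2}\kappa\le\kappa^{j/2}$. So \eqref{eq:beat} has probability at most $\kappa^{v/2}$, where $v$ counts the pairs in $E\cup\sigma(E)$ that are not fixed points.

Let $Y=(\psi\cup\sigma(V^*))\setminus V^*$ and $Z=\{i\in V^*:\psi(i)\ne i\}=\{i\in V^*:\sigma(i)\neq i\}$. Put $y=|Y|$ and $d=|Z\cap\psi|$. For $x\in Y\cup(Z\cap\psi)$, every pair joining $x$ to $V^*$ lies in $E\cup\sigma(E)$, and at most one of them, $\{x,\sigma(x)\}$, is a fixed point. Hence $v\ge y(u-1)+d(u-2)/2$.

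We also have $1\le|Z|\le y+d$, because $|V^*\setminus\psi|=|\psi\setminus V^*|\le y$. The pair $(\psi,\sigma)$ is determined by $Y$ and the triples $(i,\psi(i),\sigma(i))$ for $i\in Z$, whose entries lie in the set $V^*\cup Y$ of size at most $3u$. So the failure probability is at most
\[
\sum_{y+d\ge1}\Big(n(3u)^3\kappa^{(u-1)/2}\Big)^y\Big((3u)^3\kappa^{(u-2)/4}\Big)^d=o(1).\tag*{\qed}
\]

\section{Proofs of the Lower Bounds}\label{app:lower}

Throughout this appendix $u=O(\log n)$. Each attack first puts $V\setminus V^*$ in a secret uniformly random order, and it never uses the original edges that avoid $V^*$. As far as the scheme is concerned, $G_1$ can then be simulated from $A[V^*,V^*]$ and the \emph{multiset} $\{a_y\}$. Call a joint law of these data, $\tG$ and the $U_i$ \emph{symmetric} if the distribution of
\[
\big(A[V^*,V^*],\ \{a_y\},\ \mo(\tG),\ \mo(U_i)\big)
\]
does not depend on $i$. Under a symmetric law, the $m$ disjoint sets $\mo(U_i)$ have the same expected number of vertices among the first $k$. So if the true law is within total variation distance $\tau$ of a symmetric one, every scheme satisfies
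\begin{equation}\label{eq:decoy}
L_k\ge1-\frac k{mu}-\tau .
\end{equation}
For the crossword attack, \eqref{eq:decoy} holds with $\tau=0$ even conditionally on the graphs, because composing $\mo$ with an automorphism changes neither its law nor the observation.

We use the following multivariate form of the soft covering lemma. Let $N=\lceil n^{1-\eps/4}\rceil$.

\begin{lemma}\label{lem:plant}
Let $(X_0,\dots,X_r)$ have a law $Q$ on a finite set, with $r=O(\log n)$, and let $\nu$ be a law of full support on the common range of $X_1,\dots,X_r$. The \emph{null model} consists of $X_0$ and, independently, $r$ lists of $N$ independent samples from $\nu$. In the \emph{planted model}, a uniformly random entry of list $j$ is replaced by $X_j$, for each $j$. Suppose that, with $Q$-probability $1-n^{-\Omega(1)}$,
\begin{equation}\label{eq:info}
\imath_S:=\log\frac{Q(X_S\mid X_0)}{\nu^{\otimes S}(X_S)}\le(1-\eps/2)|S|\log n\qquad\text{for all nonempty }S\subset[r].
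\end{equation}
Then the two models are within total variation distance $n^{-\Omega(1)}$.
\end{lemma}

\begin{proof}
Condition on $X_0$. Let $\mathcal E$ be the event \eqref{eq:info}, let $f=\mathbf 1_{\mathcal E}\exp(\imath_{[r]})$, and let $F$ be the average of $f$ over the $N^r$ ways to pick one entry from each list. Then $F$ is at most the likelihood ratio, and its null mean is $Q(\mathcal E\mid X_0)$. The null conditional expectation $f_S=\e[f\mid X_S]$ is at most $e^{\imath_S}$, and it vanishes unless $\imath_S$ obeys its bound. So $\e f_S^2\le n^{(1-\eps/2)|S|}$. Grouping pairs of picks by the set $S$ of lists in which they coincide gives
\[
\operatorname{Var}F\le\sum_{S\ne\emptyset}N^{-|S|}\,\e f_S^2\le(1+n^{-\eps/4})^r-1 .
\]
The distance is at most $\e(1-F)_+\le Q(\mathcal E^c\mid X_0)+\sqrt{\operatorname{Var}F}$. Now average over $X_0$.
\end{proof}

\subsection{The crossword attack}

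Let $u\le(1-\eps)2\log n/H$. Let $X_1,\dots,X_{2u}$ be the rows and columns of a $u\times u$ matrix whose entries are independent with law $\beta\mapsto\mu(\beta)^2e^H$. Take $X_0$ constant and $\nu=\mu^{\otimes u}$. An entry $\beta$ that lies in one word of $S$ contributes $\log\mu(\beta)+H\le H/2$ to $\imath_S$. An entry that lies in two contributes $H$. So $\imath_S\le|S|uH/2$ always, and Lemma \ref{lem:plant} applies. It shows that $2u$ given lists of $N$ words $b_y$ contain a word square with probability $1-n^{-\Omega(1)}$. For small $\gamma>0$ there is room for $n^{2\gamma}$ disjoint groups of lists, and w.h.p.\ every group contains a square. By \eqref{eq:decoy}, $L_k\to1$ for $k\le n^\gamma$. This proves Theorem \ref{thm:main}ii when $2/H\ge1/I$, which includes the case $\rho=1$.

For Theorem \ref{thm:main}iii we need a finer estimate. Take $M\in[n/2,n]$ independent uniform words $x_1,\dots,x_M\in\{\pm1\}^u$. Plant the rows and columns of a uniform matrix at a uniformly random tuple $\pi=(r_1,\dots,r_u,c_1,\dots,c_u)$ of distinct positions. The likelihood ratio is
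\[
\e_\pi\prod_{i,j}\big(1+x_{r_i}(j)x_{c_j}(i)\big)=\sum_{F\subset[u]^2}\e_\pi\,\chi_{F,\pi},\qquad
\chi_{F,\pi}=\prod_{(i,j)\in F}x_{r_i}(j)x_{c_j}(i).
\]
For fixed $\pi$ these characters are distinct. So the chi-square divergence is the sum, over $F\ne\emptyset$, of the probability for independent $\pi,\pi'$ that $\chi_{F,\pi}=\chi_{F',\pi'}$ for some $F'$.

View $F$ as a bipartite graph with $v$ non-isolated vertices. If $F$ is a single edge, the probability is at most $2/(M(M-1))$. In general $\pi'$ must contain $v$ given positions, which has probability at most $(2u/M)^v$, and there are at most $(2u)^v2^{v^2/4}$ such $F$. The divergence is therefore at most
\[
\frac{2u^2}{M(M-1)}+\sum_{v=3}^{2u}\Big(\frac{4u^22^{v/4}}M\Big)^v=O(u^2/n^2).
\]
Indeed, $2^{v/4}\le n^{1-\eps}$, so each base is at most $n^{-\eps/2}$ and the terms with $v\ge6/\eps$ sum to $O(n^{-3})$. The other terms of the sum are $O(u^6/n^3)$.

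The total variation distance is thus $O(u/n)$. In the planted model, given the words, $\pi$ is uniform among the word squares, and deleting it leaves $M-2u$ independent uniform words. So in the null model, up to an error $O(u/n)$ in total variation, a square exists and deleting a uniformly chosen square leaves independent uniform words. Fix $\lambda\in(0,1/5]$ and iterate $\lfloor\lambda n/u\rfloor$ times. With probability $1-O(\lambda)$ the attack achieves $mu\ge\lambda n$. Hence $L_k\ge1-k/(\lambda n)-O(\lambda)$. Since $\lambda$ is arbitrary, Theorem \ref{thm:main}iii follows. \qed

\subsection{The noise attack}

Let $\rho<1$ and $u\le(1-\eps)\log n/I$. If the words $a_y$ of the decoy vertices were replaced by fresh independent words, the law would be symmetric. All blocks between different $U_i$ would then be independent Bernoulli$(p)$ matrices, independent of the rest. We show that one such replacement is invisible among $tN$ ordinary vertices, where $t=\lceil\log n\rceil$.

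Let $x_0,\dots,x_{2t+1}$ be a stationary Markov chain on words with kernel $T^{\otimes u}$. Let $\nu$ be the law of $(b_y,a_y)$, and let $X_0$ be the pair of the decoy vertex. Consider two planted models, where $1\le j\le t$:
\begin{align*}
\text{(1)}\qquad X_0&=(x_0,x_1),&X_j&=(x_{2j},x_{2j+1});\\
\text{(2)}\qquad X_0&=(x_0,x_{2t+1}),&X_j&=(x_{2j},x_{2j-1}).
\end{align*}
They produce the same sequence of $b$-words and the same multiset of $a$-words. We check \eqref{eq:info} for both.

For $i<j$ let $\lambda_{ij}=\log\big(Q(x_j\mid x_i)/\mu^{\otimes u}(x_j)\big)$. This is a sum of $u$ independent, uniformly bounded terms. Its mean is $uI_{j-i}$, where $I_g$ is the mutual information at correlation $\rho^g$. We have $0\le I_g\le I$, and $I_g\to0$ as $g\to\infty$. By Hoeffding's inequality, with probability $1-n^{-\Omega(1)}$ all $O(t^2)$ of the $\lambda_{ij}$ are within $(\eps/12)\log n$ of their means.

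By the Markov property and reversibility, $\imath_S$ in model (1) is the sum of $\lambda_{ij}$ over the $|S|$ gaps between successive revealed pairs. In model (2) it is a sum over $|S|+1$ gaps, minus $\lambda_{0,2t+1}$. These gaps have total length greater than $t$. So either $|S|\ge\sqrt t$, or one gap has length at least $\sqrt t-1$. In every case $\e\,\imath_S\le(1+o(1))|S|uI$, uniformly in $S$. The deviations add at most $(\eps/4)|S|\log n$, and \eqref{eq:info} follows.

By Lemma \ref{lem:plant}, the two null models give laws for the $b$-sequence and the $a$-multiset that are within $n^{-\Omega(1)}$ of each other. The first null model is the true one. In the second, the decoy's two words are within distance $u\rho^{2t+1}=n^{-\Omega(1)}$ of being independent.

Now take $m=\lfloor n^{2\gamma}\rfloor$ with $\gamma$ small, and give each of the $(m-1)u$ decoy vertices its own set of $tN$ ordinary vertices. The errors sum to $o(1)$, and \eqref{eq:decoy} completes the proof of Theorem \ref{thm:main}ii. \qed

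\subsection{The informed attack}\label{app:inf-lower}

Let $p=1/2$ and $u\le(1-\eps)2\log n/R_0$. The crossword attack covers $\rho=1$, so write $\rho=\tanh\theta$ and $\rho'=\tanh(\theta/2)$. Let $\delta=(1-\rho)/2$ and $\delta'=(1-\rho')/2$. A \emph{$\delta$-copy} of a binary array flips each entry independently with probability $\delta$. Put $D_0=\KL(\delta'\|1/2)$ and $D_1=\KL(\delta'\|\delta)$. Direct calculation gives
\[
D_0+D_1=R_0,\qquad D_0-D_1=\theta\tanh(\theta/2)-\log\cosh\theta .
\]
The last expression vanishes at $\theta=0$. Since $\theta/2\ge\rho'$, its derivative is at least $\rho'^3(1-\rho'^2)/(1+\rho'^2)\ge0$. Hence $D_1\le R_0/2$.

We first describe a planted law. For $0\le i<j<m$, let $M_{ij}=M_{ji}^\top$ be independent uniform $u\times u$ matrices. For each ordered pair $i\ne j$, let $X_{ij}$ be an independent $\delta'$-copy of $M_{ij}$. For each $i<j$ reserve $2u$ lists of $N$ vertices, and plant the columns of $X_{ij}$ and $X_{ji}$ in them as $a$-words, one in each list. The vertices carrying the columns of $X_{0j}$ form $U_j$, and their $b$-words are the columns of $M_{0j}$. The other $(m-1)^2u$ planted vertices are \emph{helpers}, and their $b$-words are $\delta$-copies of their $a$-words, as usual.

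The attack follows the template of Section \ref{sec:attacks} with $\tB[U_i,U_j]=M_{ij}$, except at the helpers. For each $i\ge1$, it joins the helpers to $U_i$ by fresh $\delta$-copies of the columns of all the $X_{jl}$ with $j\ne i$, in an independent uniformly random order. The helpers are already joined to $U_0$ by the same rule, up to an ordering that the obfuscation erases. The multiset $\{a_y\}$ consists of the ordinary words and the columns of all the $X_{jl}$. So under the planted law the outcome is symmetric.

Next we check \eqref{eq:info} for the $2u$ lists of one pair $i<j$, with $\nu$ the law of $(b_y,a_y)$. Let $S$ select $s$ columns of $X_{ij}$ and $s'$ columns of $X_{ji}$. Then $\imath_S$ is a sum of at most $|S|u$ independent bounded terms, one for each entry of $M_{ij}$ involved. Its mean is $suD_1+ss'D_0$ if $i=0$, and at most $ss'D_0$ otherwise, by data processing. Moreover,
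\[
suD_1+ss'D_0\le(s+s')uR_0/2\le(1-\eps)|S|\log n .
\]
The first inequality is affine in each of $s$ and $s'$, and it holds at the four corners of $[0,u]^2$. By Hoeffding's inequality, the bound \eqref{eq:info} fails for a given $S$ with probability $n^{-\Omega(|S|)}$. The sum over $S$ is $n^{-\Omega(1)}$.

By Lemma \ref{lem:plant}, the planted law of the words is within $m^2n^{-\Omega(1)}$ of the true law. The adversary sees all the words $(b_y,a_y)$. It samples the planted positions and the $M_{ij}$ from their conditional distribution under the planted law, and it does nothing if that is undefined. The result is a valid informed attack whose outcome is within $m^2n^{-\Omega(1)}$ of a symmetric law. Taking $m=\lfloor n^{2\gamma}\rfloor$ with $\gamma$ small in \eqref{eq:decoy} proves Theorem \ref{thm:informed}ii. \qed

\end{document}
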